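# Sharp Truncation Levels for Pitman–Yor Mixtures

Claude

*Autonomous unpublished manuscript*

The blocked Gibbs sampler replaces a Pitman–Yor prior by its $N$-term stick-breaking truncation. For a discount $0<a<1$ and sample size $n$, the bound of Ishwaran and James (2001) on the resulting $\mathcal L_1$ error in the marginal density vanishes only if $N$ grows faster than $n^{a/(1-a)}$. We find the level that is actually needed in two settings. For the least favorable kernel, we determine the error up to constant factors for all $n$ and $N$. It vanishes exactly when $N$ grows faster than $n^{a\chi}$, where $\chi=(2-a)/\{2(1-a)\}$. We then consider normal location mixtures with known variance, whose base measure has a density on a compact interval that is bounded away from zero and infinity. With $\ell=\log n/\log\log n$, the threshold is $\ell^2$ for $a<2/3$, $\ell^2\log\ell$ for $a=2/3$, and $\ell^\chi$ for $a>2/3$. The error tends to 0 at levels of larger order and to its maximum value 2 at levels of smaller order.

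KEY WORDS: Blocked Gibbs sampler; Marginal density; Normal mixture; Random partition; Stable law; Stick-breaking prior; Total variation.

## 1. INTRODUCTION

This article asks how many terms of a Pitman–Yor prior must be kept if the truncated model is to be indistinguishable from the full one. Fix $0<a<1$, $b>-a$, and a nonatomic distribution $H$ on a Polish space $\mathcal Y$. The $\mathcal{PY}(a,b)$ process and its truncation are

$$P=\sum_{k\ge1}p_k\delta_{Z_k},\qquad P_N=\sum_{k<N}p_k\delta_{Z_k}+T\delta_{Z_N},\qquad T=\sum_{k\ge N}p_k. \tag{1}$$

Here $p_k=V_k\prod_{j<k}(1-V_j)$, with $V_k\sim\mathrm{Beta}(1-a,b+ka)$ and $Z_k\sim H$ all independent. Given the random measure, $Y_1,\dots,Y_n$ are sampled from it and $X_i$ is drawn from a kernel density $f(\cdot|Y_i)$. Let $\mu_\infty$ and $\mu_N$ be the marginal densities of $\mathbf X=(X_1,\dots,X_n)$ under $P$ and $P_N$.

Theorem 2 of Ishwaran and James (2001) states that

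$$\|\mu_N-\mu_\infty\|_1\le4\{1-\mathrm E(1-T)^n\}. \tag{2}$$

The right side has order $\min(1,n\varepsilon)$, where throughout

$$\varepsilon=N^{-(1-a)/a},\qquad \chi=\frac{2-a}{2(1-a)}>1 .$$

The bound (2) records an error whenever an observation comes from a discarded atom. But the retained atoms are random, and their fluctuations can conceal many such observations. We measure this effect with matching upper and lower bounds. Table 1 illustrates the results.

*Table 1. Order That $N$ Must Exceed for the Error to Vanish ($\ell=\log n/\log\log n$)*

| $a$ | Bound (2) | Worst kernel (Theorem 1) | Normal kernel, uniform $H$ (Theorem 3) |
|---|---|---|---|
| 1/4 | $n^{1/3}$ | $n^{7/24}$ | $\ell^2$ |
| 1/2 | $n$ | $n^{3/4}$ | $\ell^2$ |
| 3/4 | $n^3$ | $n^{15/8}$ | $\ell^{5/2}$ |

### 1.1 Earlier Work

Campbell, Huggins, How, and Broderick (2019) halved the constant in bounds of type (2) and extended them to many random measures. Their bounds still control the probability of using a discarded atom. Arbel, De Blasi, and Prünster (2019) studied the random level at which $T$ falls below a given tolerance. For the Dirichlet process ($a=0$), Nguyen, Huggins, Masoero, Mackey, and Broderick (2024) gave worst-case upper and lower bounds for finite approximations. Ascolani (2026) showed, under regularity conditions, that a level of order $\log n$ governs its posterior clustering when the data come from a finite mixture. We know of no earlier determination of the level needed for (1) when $a>0$.

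Total variation rates for truncated series of stable vectors, in a fixed dimension, were given by Bentkus, Juozulynas, and Paulauskas (2001). Our Theorem 2 is of this kind, but it must track the dimension sharply.

Several of our tools are borrowed. Smoothing a law by perturbing jumps goes back to Bismut (1983). Leave-one-out resolvent arguments are standard for random matrices (see Srivastava and Vershynin 2013), and our change of density is modeled on that of Lewis (1978). Reducing normal mixtures to finitely many moments follows Ghosal and van der Vaart (2001) and Wu and Yang (2020). For martingale treatments of cluster counts, see Bercu and Favaro (2024).

### 1.2 Outline of the Article

Section 2 recalls a Poisson representation of the weights. Section 3 gives the exact order of the worst-case error. Section 4 bounds the error for linear functionals, and Section 5 gives the threshold for normal mixtures. Proofs are collected in the Appendix.

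We write $H(g)=\int g\,dH$, and $d_{TV}$ for total variation distance, which is half the $\mathcal L_1$ distance. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(a,b)$. For normal mixtures they may also depend on $H$ and the kernel variance.

## 2. THE TRUNCATED PITMAN–YOR PROCESS

### 2.1 Poisson Process Representation

The following lemma restates results of Perman, Pitman, and Yor (1992). Let $\rho(x)=ax^{-1-a}/\Gamma(1-a)$.

**Lemma 1.** Let $\xi_1\sim\mathrm{Gamma}(1+b/a)$, $\xi_{k+1}-\xi_k\sim\exp(1)$, and $\gamma_k\sim\mathrm{Gamma}(1-a)$ be independent. Put $J_k=\gamma_k\xi_k^{-1/a}$ and $W=\sum_kJ_k$. Then $(J_k/W)$ has the law of $(p_k)$. If $b=0$, the $J_k$ are the points of a Poisson process with intensity $\rho$.

Fix $r\ge1$, and put $s=\xi_r$ and $t=\xi_N$. Condition on $(\xi_k,\gamma_k)$ for $k\le r$ and $k\ge N$. The intermediate $\xi_k$ are then uniform order statistics on $(s,t)$. So the *middle weights* $J_{r+1},\dots,J_{N-1}$, taken in random order, are iid with density

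$$F(x)=\rho(x)\{e^{-xs^{1/a}}-e^{-xt^{1/a}}\}/(t-s).$$

The event $\mathcal E=\{s\le N/24,\ N/2\le t\le2N\}$ fails with probability at most $Ce^{-cN}$. Put $x_0=(N/2)^{-1/a}$ and $x_1=s^{-1/a}/2$. On $\mathcal E$ we have $x_1\ge6x_0$ and

$$NF(x)\ge cx^{-1-a},\qquad x_0\le x\le x_1. \tag{3}$$

### 2.2 Moments of the Tail

Let $R=\sum_{k\ge N}J_k$. For fixed $q\ge2$ and large $k$ we have $\|J_k\|_q\le C_qk^{-1/a}$. Hence, for large $N$,

$$\|R\|_q\le C_q\varepsilon,\qquad \mathrm E\sum_{k\ge N}J_k^2\le C\varepsilon^2/N. \tag{4}$$

Also $R/\varepsilon\to a$ in probability, by Chebyshev's inequality and $\xi_k/k\to1$.

Theorem 1 of Ishwaran and James (2001) gives $\mathrm ET^i$ as a product over $k<N$, whose $k$th factor is $1-i(1-a)/(ak)+O(k^{-2})$. It also gives the second formula in

$$\mathrm ET^i\asymp\varepsilon^i\quad(i=1,2,4),\qquad \mathrm E\sum_{k\ge N}p_k^2=\frac{(1-a)\,\mathrm ET^2}{b+(N-1)a+1}. \tag{5}$$

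By the Paley–Zygmund inequality, $\mathbb P\{T\ge c\varepsilon\}\ge c$.

## 3. THE LEAST FAVORABLE KERNEL

Let $\Delta(n,N)$ be the supremum of $\|\mu_N-\mu_\infty\|_1$ over all kernels $f$.

**Theorem 1.** Let $0<a<1$, $b>-a$, and $m=n\varepsilon$. For all $n,N\ge2$,

$$\Delta(n,N)\asymp\min\{1,\ n^{-a/2}\min(m,m^2)\}.$$

In particular, as $n\to\infty$, $\Delta(n,N)\to0$ if and only if $N/n^{a\chi}\to\infty$.

Notice that $m$ is the order of the number of observations drawn from the tail. Truncation merges them into one cluster, which has no effect unless there are at least two of them. The merger also has to be detected against fluctuations of order $n^{a/2}$ in the cluster counts. Thus (2) is too large by a factor of order at least $n^{a/2}$ whenever $m\le1$.

## 4. LINEAR FUNCTIONALS

A smooth kernel reveals only a limited number of functionals of $P$. Let $\mathcal V$ be a finite dimensional space of bounded measurable functions on $\mathcal Y$ that contains the constants. Call a bounded measurable function $\kappa\ge1$ a *resolution* for $\mathcal V$ if

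$$g(y)^2\le\kappa(y)^eH(g^2\kappa^{1-e})\qquad\text{for all }g\in\mathcal V,\ y\in\mathcal Y,\ e\in\{0,2/a\}. \tag{6}$$

**Theorem 2.** Let $0<a<1$ and $b>-a$. Let $\kappa$ be a resolution for $\mathcal V$, let $\phi=(\phi_1,\dots,\phi_d)$ be a basis of $\mathcal V$, and put $\Lambda^2=H(\kappa^{2/a-1})$. If $N\ge6\sup\kappa$, then

$$d_{TV}\{P_N(\phi),P(\phi)\}\le C\Lambda\varepsilon,$$

where $C$ depends only on $(a,b)$.

For example, the indicators of $D$ equally probable cells have the constant resolution $D$. The bound is then $C(D^\chi/N)^{(1-a)/a}$. The condition $N\gg D^\chi$ is that of Theorem 1, with $D$ in place of the number of clusters $n^a$.

**Corollary 1.** Under the conditions of Theorem 2, for any integrable functions $g_1,\dots,g_d$,

$$\|\mu_N-\mu_\infty\|_1\le C\Lambda\varepsilon+4n\int\Big\|f(\cdot|y)-\sum_i\phi_i(y)g_i\Big\|_1H(dy).$$

## 5. NORMAL MIXTURES

### 5.1 The Threshold

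Put $\ell_n=\log n/\log\log n$ and

$$N^*(x)=\begin{cases}x^2,&a<2/3,\\ x^2\log x,&a=2/3,\\ x^\chi,&a>2/3.\end{cases}$$

**Theorem 3.** Let $0<a<1$ and $b>-a$. Let $f(\cdot|y)$ be the normal density with mean $y$ and fixed variance $\sigma$. Suppose that $H$ is supported on $[-1,1]$ and has a density there that is bounded away from zero and infinity.

(a) For $n\ge16$ and $N\ge2$,
$$\|\mu_N-\mu_\infty\|_1\le C\{N^*(\ell_n)/N\}^{(1-a)/a}+C/n.$$

(b) If $n\to\infty$ and $N/N^*(\ell_n)\to0$, then $\|\mu_N-\mu_\infty\|_1\to2$.

Any compact interval reduces to $[-1,1]$ by an affine change of scale.

The change at $a=2/3$ has a simple source. The data determine the integrals of polynomials of degree about $\ell_n$. These resolve distances $1/\ell_n$ in the interior of the interval and $1/\ell_n^2$ at its ends. For $a>2/3$ the evidence of truncation comes mainly from the interior, and for $a<2/3$ it comes from the ends. At $a=2/3$ all intermediate scales contribute equally.

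### 5.2 Limitations

Our constants are not explicit, and Theorem 3 does not give the limiting error when $N\asymp N^*(\ell_n)$. It also does not cover an unbounded base measure, for which the upper bound of Theorem 1 remains available. Like (2), the results concern the marginal law of the data. In particular, Theorem 3 makes no claim about the latent clusters.

## APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

Let $b=0$. Give each point $x$ of a Poisson process with intensity $\rho$ an independent exponential clock $\zeta$ with rate $x$. The pairs have intensity $\rho(x)xe^{-x\zeta}$, whose integral over $x$ is $a\zeta^{a-1}$. So the values $\xi=\zeta^a$ form a unit Poisson process with independent $\mathrm{Gamma}(1-a)$ marks $x\zeta$. The clocks put the points in size-biased order.

Given the ordered points, $\xi_1^{1/a}$ is exponential with rate $W$. Tilting by $\xi_1^{b/a}$ makes $\xi_1$ a $\mathrm{Gamma}(1+b/a)$ variable and tilts the law of the ordered points by $W^{-b}$. Under this tilt, the normalized size-biased stable jumps have the stick-breaking law in (1) (Perman et al. 1992; Pitman and Yor 1997, Proposition 14). ∎

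### A.2 PROOF OF THEOREM 1

Let $\Pi$ and $\Pi'$ be the partitions formed by the ties in samples of size $n$ from $P$ and $P_N$. Under either prior, $\mathbf X$ is generated from the partition by the same mechanism, so $\Delta\le2d_{TV}(\Pi,\Pi')$. Conversely, divide $\mathcal Y$ into $M$ cells of equal $H$ measure, and let $X_i$ be the cell containing $Y_i$. The ties in $\mathbf X$ recover the partition with probability at least $1-n^2/M$. Letting $M\to\infty$ gives $\Delta=2d_{TV}(\Pi,\Pi')$.

Put $\Delta_0=n^{-a/2}\min(m,m^2)$. Note that $\Delta_0\ge\varepsilon^2$, and that $m\le n^{a/2}$ is equivalent to $N\ge n^{a\chi}$.

*Upper bound.* We may assume that $N$ is large and $N\ge n^{a\chi}$, because otherwise $\Delta_0\ge c$.

Attach to atom $k$ an independent Poisson process of rate $J_k$. The first $n$ arrivals from all the processes generate $\Pi$. Merging the processes with $k\ge N$ generates $\Pi'$.

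Let $u$ be the time of the $n$th arrival from the first $r$ processes. Then $u\le Gs^{1/a}/(\gamma_1+\dots+\gamma_r)$, where $G\sim\mathrm{Gamma}(n)$. For any fixed $q$ we can therefore choose $r$, depending only on $(a,b,q)$, so that $\|u\|_q\le Cn$. Take $q=8+2/(1-1/\chi)$. Then

$$\mathbb P\{u^a>N/8\}\le C(n^a/N)^{q/a}\le C\varepsilon^2.$$

So we may work on $\mathcal E\cap\{u^a\le N/8\}$.

Condition on $(\xi_k,\gamma_k)$ and the arrival process of every atom with $k\le r$ or $k\ge N$. Given their number, the arrivals of any process with $k>r$ are uniform on $[0,u]$. It is thus enough to compare, in the two models, the multiset of nonzero counts on $[0,u]$ from the atoms with $k>r$.

The counts of the $k_0=N-r-1$ middle atoms are, up to order, iid with probabilities

$$\pi_j=\int e^{-ux}\frac{(ux)^j}{j!}F(x)\,dx.$$

Since $\int(1-e^{-ux})\rho(x)\,dx=u^a$, we have $1-\pi_0\le4u^a/N\le1/2$. For $1\le j\le ux_1/2$, restrict the integral to $j\le ux\le j+\sqrt j$. The Poisson probability is at least $c/\sqrt j$ there, so (3) gives

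$$N\pi_j\ge cu^aj^{-1-a}.$$

Compare two multisets: $k_0$ iid counts together with the value $j$, and $k_0+1$ iid counts. The first has density (multiplicity of $j$)$/\{(k_0+1)\pi_j\}$ relative to the second. Their distance is therefore at most $[(1-\pi_j)/\{(k_0+1)\pi_j\}]^{1/2}$.

Apply this to $j$ and to $0$. For $1\le j\le ux_1/2$, inserting $j$ among the nonzero middle counts changes their law by at most

$$C\{j^{(1+a)/2}u^{-a/2}+u^{a/2}/N\}\le Cju^{-a/2}.$$

For larger $j$, use $1\le4js^{1/a}/u$. In all cases the change is at most $Cj\eta$, where $\eta=u^{-a/2}+s^{1/a}/u$.

Let $Q$ be the total count from the atoms with $k\ge N$. The full model inserts counts with sum $Q$, and the truncated model inserts the single count $Q$. They agree if $Q\le1$. Otherwise they differ by at most $C\eta Q$, by the triangle inequality.

Given $u$ and the weights, $Q$ is Poisson with mean $uR$, so $Q1\{Q\ge2\}$ has mean at most $\min\{uR,(uR)^2\}$. By (4) and Hölder's inequality,

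$$\mathrm E(\eta uR)\le Cn^{-a/2}m,\qquad \mathrm E(\eta u^2R^2)\le Cn^{-a/2}m^2.$$

This proves $\Delta\le C\Delta_0$.

*Lower bound.* First let $n\ge3$, $N\ge n^{a\chi}$, and $N$ large. Let $K_n$ and $S_n$ be the numbers of blocks and of singletons in $\Pi$. Put $U=U_n=S_n-aK_n-b$.

By the prediction rule (Pitman 1995), $U_{n+1}-U_n$ equals $1-a$ with probability $(b+aK_n)/(b+n)$. It equals $-1$ with probability $(1-a)S_n/(b+n)$, and is zero otherwise. Its conditional mean is $-(1-a)U_n/(b+n)$, so

$$\mathrm EU_{n+1}^2\le\mathrm EU_n^2+\frac{b+\mathrm EK_n}{b+n}.$$

Also $\mathrm E(b+aK_{n+1})=\{1+a/(b+n)\}\mathrm E(b+aK_n)$. Hence $\mathrm EK_n\le Cn^a$ and $\mathrm EU_n^2\le Cn^a$.

Obtain $\Pi'$ by merging the tail blocks of $\Pi$, and let $U'$ be its statistic. Now let $Q$ be the number of the $n$ observations that come from the tail, and let $B$ be the number of tied pairs among them. The tail has at least $Q-2B$ singletons and at most $B$ other blocks. Therefore

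$$U'\le U-V+2B,\qquad V=(1-a)Q1\{Q\ge2\}.$$

Given $T$, $Q$ is binomial with parameters $n$ and $T$. So Section 2.2 gives

$$\mathrm EV\ge c\min(m,m^2),\qquad \mathrm EV^2\le2\mathrm EQ(Q-1)\le Cm^2,\qquad \mathrm EB\le Cm^2/N.$$

The Cauchy–Schwarz inequality gives $\mathrm EV|U|\le Cmn^{a/2}$. Since $V\le Q(Q-1)$, exchangeability also gives

$$\mathrm EV|U|\le n^2\mathrm E\{T^2(|U_{n-2}|+2)\}\le Cm^2n^{a/2}.$$

Let $g(x)=\max\{-L,\min(x,L)\}$, where $L=An^{a/2}$. Then

$$g(U)-g(U')\ge V-2V(V+|U|)/L-2B.$$

Indeed, $g(U)-g(U-V)$ is nonnegative, and it equals $V$ when $V+|U|\le L/2$. Using $m^2\le n^{a/2}\min(m,m^2)$ and $n^a\le N$, we obtain

$$L\Delta\ge\mathrm E\{g(U)-g(U')\}\ge(c-C/A-CN^{-1/2})\min(m,m^2).$$

A large fixed $A$ gives $\Delta\ge c\Delta_0$.

For the remaining cases, note that $\Delta$ is nondecreasing in $n$. By (5),

$$\Delta(2,N)=2\mathrm E\Big(T^2-\sum_{k\ge N}p_k^2\Big)\ge c\varepsilon^2.$$

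This settles $n=2$ and bounded $N$. If $N$ is large and $N<n^{a\chi}$, apply the bound already proved at sample size $\lfloor N^{1/(a\chi)}\rfloor$ to get $\Delta\ge c$. ∎

### A.3 LEMMAS FOR THEOREM 2

Choose $\phi$ orthonormal in $L^2(\kappa^{1-2/a}H)$, and put $M=8x_0^2H(\kappa\phi\phi^\top)$. By (6) and Bessel's inequality,

$$|\phi|^2\le\kappa^{2/a},\qquad \phi^\top M^{-1}\phi\le(8x_0^2)^{-1},\qquad |H(\omega\phi)|\le\Lambda\sup|\omega| \tag{A.1}$$

for bounded measurable $\omega$. Also $H(|\phi|^2)\le N\Lambda^2$ and $\operatorname{tr}M\le C\Lambda^2\varepsilon^2$.

Fix $(s,t)$ satisfying $\mathcal E$, and put $L=\max(1,2/x_1)$. In both lemmas $k\ge N/3$ and $S=\sum_{i\le k}J_i\phi(Z_i)$, where the pairs $(J_i,Z_i)$ are iid with law $F\times H$.

**Lemma 2.** For each measurable $g:\Re^d\to[-1,1]$ there is a $CL$-Lipschitz function $h:\Re^d\to[-1,1]$ with

$$\sup_x|\mathrm Eg(x+S)-h(x)|\le CL\Lambda\varepsilon.$$

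*Proof.* Let $\eta$ have density $2\sin^2(\pi\eta)$ on $[1,2]$. Its Fisher information for location is $4\pi^2$. Let $w$ have the subprobability density $c'N^{-1}w^{-1-a}$ on $[x_0,x_1/2]$. Then $w\eta$ has density at most $2c'N^{-1}x^{-1-a}$, supported in $[x_0,x_1]$. By (3), this is at most $F$ when $c'$ is small.

We can therefore write $J_i=J_i^\circ+w_i\eta_i$, where $\eta_i$, $Z_i$, and $(J_i^\circ,w_i)$ are independent, and $w_i=0$ with the remaining probability. Put

$$A_k=\sum_{i\le k}w_i^2\phi(Z_i)\phi(Z_i)^\top,\qquad G_k=(A_k+M)^{-1}.$$

Let $\lambda$ be the largest eigenvalue of $\mathrm EG_{k-1}$, with unit eigenvector $v$. We first show that $\lambda\le CL^2$.

Write $G=G_{k-1}$, evaluate $\phi$ and $\kappa$ at $Z_k$, and put $q=\phi^\top G\phi$. Since $G\succeq G_k\succeq G_kA_kG_k$, symmetry and the Sherman–Morrison formula give

$$\lambda\ge k\,\mathrm E\frac{w_k^2(v^\top G\phi)^2}{(1+w_k^2q)^2}.$$

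Put $q_0=\max(\kappa^{2/a},4/x_1^2)$ and $w_*=(q+q_0)^{-1/2}$. We have $q\le1/(8x_0^2)$ by (A.1), and $q_0\le1/(9x_0^2)$ because $\kappa\le N/6$ and $x_1\ge6x_0$. Hence $[w_*/2,w_*]\subset[x_0,x_1/2]$. Integrating $w_k$ over this interval gives, with $\tau=1-a/2$,

$$\lambda\ge c\,\mathrm E\{(v^\top G\phi)^2(q+q_0)^{-\tau}\}.$$

Orthonormality gives $\lambda=\mathrm E\{(v^\top G\phi)(v^\top\phi)\kappa^{1-2/a}\}$. The Cauchy–Schwarz inequality now yields

$$\lambda\le C\,\mathrm E\{(v^\top\phi)^2\kappa^{2-4/a}(q+q_0)^\tau\}\le C(\lambda+L^2)^\tau.$$

The last step uses Jensen's inequality and $\mathrm E(q+q_0|Z_k)\le(\lambda+L^2)\kappa^{2/a}$. Because $\tau<1$ and $\lambda<\infty$, it follows that $\lambda\le CL^2$.

Let $\Omega=\{A_k\succeq M\}$. Off $\Omega$ we have $\operatorname{tr}(MG_k)\ge1/2$. So $\mathbb P(\Omega^c)\le2\lambda\operatorname{tr}M\le C(L\Lambda\varepsilon)^2$, and hence $\mathbb P(\Omega^c)\le CL\Lambda\varepsilon$. Define $h(x)=\mathrm E\{g(x+S)1_\Omega\}$.

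On $\Omega$, shifting each $\eta_i$ by $w_i\phi(Z_i)^\top A_k^{-1}z$ shifts $S$ by the vector $z$. The squared length of the shift in $(\eta_i)$ is $z^\top A_k^{-1}z\le2z^\top G_kz$. The resulting $\mathcal L_1$ change in the density of $(\eta_i)$ is at most $2\pi$ times this length, by the value of the Fisher information. Thus

$$|h(x+z)-h(x)|\le2\pi\,\mathrm E(2z^\top G_kz)^{1/2}\le CL|z|.\qquad∎$$

**Lemma 3.** Let $h:\Re^d\to[-1,1]$ be $CL$-Lipschitz, and let $Z\sim H$ be independent of $S$. For every $x\ge0$,

$$|\mathrm Eh(S+x\phi(Z))-\mathrm Eh(S)|\le C'L\Lambda(x+\varepsilon).$$

*Proof.* By mollification we may assume that $h$ is smooth. For $x>x_1$, use $2\le Lx$. For $x\le x_0$, use the Lipschitz property and $x_0H(|\phi|)\le C\Lambda\varepsilon$. It remains to compare $x\in(x_0,x_1]$ with $x_0$.

Put $\Psi(z,y)=\mathrm Eh(S+z\phi(y))$. For $z\in[x_0,x]$, define

$$\omega(z,y)=\max\{0,\ 1-\kappa(y)^{1/a}\min(z-x_0,x-z)\}.$$

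Since $\omega=1$ at both endpoints, integration by parts gives

$$\Psi(x,y)-\Psi(x_0,y)=\int_{x_0}^x\omega\,\partial_z\Psi\,dz+\int_{x_0}^x\Psi\,\partial_z\omega\,dz.$$

We have $\int\partial_z\omega\,dz=0$ and $0\le\int\omega\,dz\le x$. The support of $\omega$ has length at most $\min(x,2\kappa^{-1/a})\le2x^{1-a}/\kappa$. Therefore

$$\int\omega^2z^{1+a}dz\le2x^2/\kappa,\qquad \int(\partial_z\omega)^2z^{1+a}dz\le2x^2\kappa^{2/a-1}. \tag{A.2}$$

Add one more iid atom to $S$ to form $S^+$. Let $\omega_1$ and $\omega_2$ be $\omega$ and $\partial_z\omega$ divided by $(k+1)F(z)$, and set them to zero outside $[x_0,x]$. By symmetry, the $H$ integral of $\Psi(x,\cdot)-\Psi(x_0,\cdot)$ equals

$$\mathrm E\Big\{\nabla h(S^+)\cdot\sum_{i\le k+1}\omega_1(J_i,Z_i)\phi(Z_i)\Big\}+\mathrm E\Big\{h(S^+)\sum_{i\le k+1}\omega_2(J_i,Z_i)\Big\}.$$

By (A.1), the mean of the first sum has length at most $\Lambda x$. The second sum has mean zero. By (3), (A.1), and (A.2), each sum has total variance at most $C\Lambda^2x^2$. The expression is therefore at most $CL\Lambda x$ in absolute value. ∎

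### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

Because $\Lambda\ge1$, we may assume that $N$ is large. The constants belong to $\mathcal V$, so $P(\phi)$ and $P_N(\phi)$ are the same function of the respective unnormalized sums

$$\sum_kJ_k\phi(Z_k)\qquad\text{and}\qquad\sum_{k<N}J_k\phi(Z_k)+R\phi(Z_N).$$

Take $r=1$, condition as in Section 2.1 and on $Z_1$, and work on $\mathcal E$. Split the middle atoms into two groups of size $\lfloor(N-2)/2\rfloor$, conditioning on any atom left over.

Lemma 2, applied to the first group, replaces a bounded test function by a $CL$-Lipschitz one at cost $CL\Lambda\varepsilon$. Lemma 3, applied to the second group, then removes $R\phi(Z_N)$ at cost $CL\Lambda(R+\varepsilon)$. By (A.1), removing the tail of the full sum costs at most

$$CL\,\mathrm E\Big|\sum_{k\ge N}J_k\phi(Z_k)\Big|\le CL\Lambda\Big(R^2+N\sum_{k\ge N}J_k^2\Big)^{1/2},$$

where the expectation is over the $Z_k$. After these removals the two sums coincide. Take expectations, using (4) and $\mathrm EL^2\le C$, and add $\mathbb P(\mathcal E^c)$. This proves the theorem.

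For the corollary, let $\tilde f_v$ be the positive part of $\sum_iv_ig_i$, normalized to be a density. If the positive part vanishes, let $\tilde f_v$ be a fixed density. For a probability measure $Q$, the mixture $f_Q=\int f(\cdot|y)Q(dy)$ satisfies

$$\|f_Q-\tilde f_{Q(\phi)}\|_1\le2\int\Big\|f(\cdot|y)-\sum_i\phi_i(y)g_i\Big\|_1Q(dy).$$

Both $P$ and $P_N$ have mean $H$. Replacing $f_Q$ by $\tilde f_{Q(\phi)}$ for all $n$ observations in both models thus costs at most the second term of the corollary. The modified models depend only on $P(\phi)$ and $P_N(\phi)$, so Theorem 2 applies. ∎

### A.5 PROOF OF THEOREM 3(a)

Fix an even integer $p>8/a$. For an integer $\nu\ge2$ and $\theta,\vartheta\in[0,\pi]$, define

$$u_\vartheta(\cos\theta)=j_\nu(\theta-\vartheta)+j_\nu(\theta+\vartheta),\qquad j_\nu(x)=\Big\{\frac{\sin(\nu x/2)}{\nu\sin(x/2)}\Big\}^p.$$

This Jackson kernel is a polynomial in $\cos\theta$ of degree at most $p\nu$. It satisfies $u_\vartheta(\cos\vartheta)\ge1$ and

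$$c\,1\{|\theta-\vartheta|\le1/\nu\}\le u_\vartheta(\cos\theta)\le C(1+\nu|\theta-\vartheta|)^{-p}. \tag{A.3}$$

Let $\mathcal V$ be the polynomials of degree at most $\nu$, and put $D(y)=(1-y^2)^{1/2}+1/\nu$. We claim that $\kappa=A\nu/D$ is a resolution for a large constant $A$.

The Legendre polynomials satisfy $|P_i|\le1$ and $P_i(\cos\theta)^2\le2/(\pi i\sin\theta)$ (Szegő 1975, Theorem 7.3.3). Expanding in them and applying the Cauchy–Schwarz inequality shows that

$$G(y)^2D(y)\le C\nu\int_{-1}^1G^2$$

for every polynomial $G$ of degree at most $(p+1)\nu$.

Apply this with $y=\cos\vartheta$ and $G=gu_\vartheta$, where $g\in\mathcal V$. The ratio $D(\cos\theta)/D(y)$ and its reciprocal are at most $1+\nu|\theta-\vartheta|$. So (A.3) gives

$$g(y)^2\le C\nu D(y)^{-e}H(g^2D^{e-1}),\qquad e\in\{0,2/a\},$$

which proves (6). Moreover, $\sup\kappa=A\nu^2$ and

$$\Lambda^2\le C\nu^{2/a-1}\int_0^\pi(\sin\theta+1/\nu)^{1-2/a}\sin\theta\,d\theta\le CN^*(\nu)^{2(1-a)/a}.$$

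In terms of the Hermite polynomials $He_i$,

$$f(x|y)=f(x|0)\sum_{i\ge0}y^i\sigma^{-i/2}He_i(x/\sqrt\sigma)/i!.$$

For $|y|\le1$, the $i$th term has $\mathcal L_1$ norm at most $(\sigma^ii!)^{-1/2}$. With $\nu=\lceil5\ell_n\rceil$, the terms with $i>\nu$ contribute at most $n^{-5/2+o(1)}$. Corollary 1 now gives (a) when $N\ge6A\nu^2$. For smaller $N$, the right side of (a) is bounded below and there is nothing to prove. ∎

### A.6 PROOF OF THEOREM 3(b)

We construct a test between the two models whose errors tend to zero. Passing to subsequences, we may assume that $N$ is constant or tends to infinity.

Given $Y=y\in[-1,1]$, the statistic $\sigma^{i/2}He_i(X/\sqrt\sigma)$ has mean $y^i$ and second moment at most $i!(\sigma+y^2)^i$. So every moment of the mixing measure can be estimated consistently. The Hankel determinant of the moments of orders $0,\dots,2N$ is zero for $P_N$ and almost surely positive for $P$. This settles the case of constant $N$.

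Assume now that $N\to\infty$. We may also take $b=0$, since the construction for general $b$ has a fixed density, proportional to $\xi_1^{b/a}$, relative to that case.

*Step 1: Choice of scales.* Put $\nu=\min(\lfloor\ell_n/(4p)\rfloor,\lfloor N^{2/3}\rfloor)$ and $K=\nu^2/N$. Then $\nu\to\infty$, $N^*(\nu)/N\to\infty$, and $K\le\nu^{1/2}$. For $1\le j\le\nu$, define

$$q_j=j/\nu^2,\qquad \delta_j=\varepsilon q_j^{1-1/a}=(K/j)^{(1-a)/a}.$$

Direct summation gives $\sum_j\delta_j^2\asymp\{N^*(\nu)/N\}^{2(1-a)/a}\to\infty$.

For fixed $A$, the sum over $j\ge AK$ also diverges. Along subsequences where $K$ is bounded, the omitted terms have a bounded sum. Along those where $K\to\infty$, the terms with $AK\le j\le2AK$ contribute at least a constant multiple of $K$.

We can therefore let $A\to\infty$ slowly, and restrict from now on to $AK\le j\le\nu$, in such a way that

$$\max_j\delta_j\to0,\qquad \min_jNq_j\to\infty,\qquad \Theta^2:=\sum_j\delta_j^2\to\infty. \tag{A.4}$$

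*Step 2: The statistic.* Put $\beta=a/4$, so that $p\beta>2$. We have $H(dy)\asymp\sin\theta\,d\theta$ for $y=\cos\theta$. So (A.3) shows that $H(u_\vartheta^e)\asymp q_j$ for $\vartheta\in\{j/\nu,\pi-j/\nu\}$ and $\beta\le e\le2$.

Let $u_j$ and $u_j'$ be these two polynomials, rescaled by factors of order one so that $H(u_j)=H(u_j')=q_j$. Put $\bar u_j=u_j+u_j'$. By (A.3), $\sum_j\bar u_j^\beta\le C$.

Define $W_j=q_j^{-1/a}\sum_kJ_ku_j(Z_k)$, define $W_j'$ likewise, and put $\bar W_j=W_j+W_j'$. Then

$$\mathrm Ee^{-zW_j-z'W_j'}=\exp[-q_j^{-1}H\{(zu_j+z'u_j')^a\}].$$

Thus $W_j$ and $W_j'$ are positive stable with scales of order one, and each of their negative moments is uniformly bounded. Also $q_j^{-1}H\{\min(u_j,u_j')^a\}\le C\nu^{2-pa}\to0$. Hence every sequence of pairs $(W_j,W_j')$ with $\nu\to\infty$ has a subsequence converging in law to two independent positive stable variables.

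Let

$$\psi(x,x')=\Big(\frac{x-x'}{x+x'}\Big)^2,\qquad \tilde\psi(x,x')=\frac{\psi(x,x')}{1+x+x'},$$

with $\psi(0,0)=0$. Write $\psi_j$ and $\tilde\psi_j$ for their values at $(W_j,W_j')$. The convergence just noted gives $\mathrm E\tilde\psi_j\ge c$, uniformly in $j$ for large $n$. Our statistic is

$$\Phi(Q)=\sum_j\delta_j\psi\{Q(u_j),Q(u_j')\}.$$

By homogeneity, $\Phi(P)=\sum_j\delta_j\psi_j$.

*Step 3: Fluctuations.* The variance of a bounded function of a Poisson process is at most the integral, against the intensity, of the mean squared change caused by adding one point. This is the Poincaré inequality (Last and Penrose 2018, Theorem 18.7).

Both $\psi$ and $\tilde\psi$ take values in $[0,1]$ and have gradient bounded by $C/(x+x')$. Adding an atom of weight $x$ at $y$ therefore changes $\psi_j$ or $\tilde\psi_j$ by at most $C\min\{1,z_j\bar u_j(y)/\bar W_j\}$, where $z_j=xq_j^{-1/a}$. The $L^2$ norm of this change is at most $C\bar u_j(y)^\beta\min(z_j,z_j^\beta)$.

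For fixed weights $\alpha_j$, use the Minkowski and Cauchy–Schwarz inequalities together with $\sum_j\bar u_j^\beta\le C$. They give

$$\operatorname{var}\sum_j\alpha_j\psi_j\le C\sum_j\alpha_j^2H(\bar u_j^\beta)\int\min(z_j,z_j^\beta)^2\rho(x)\,dx\le C\sum_j\alpha_j^2.$$

Here the integral is a constant multiple of $1/q_j$, and it is finite because $2\beta<a$. The same bound holds for $\tilde\psi_j$. Consequently,

$$\Phi(P)=\mathrm E\Phi(P)+O_p(\Theta),\qquad \mathbb P\Big\{\sum_j\delta_j^2\tilde\psi_j\ge c\Theta^2\Big\}\to1. \tag{A.5}$$

*Step 4: The effect of truncation.* Let $t_j$ and $t_j'$ be the contributions of the atoms with $k\ge N$ to $W_j$ and $W_j'$. Given the weights, both have mean $\delta_jR/\varepsilon$. By (4),

$$\|t_j-\delta_jR/\varepsilon\|_2\le C\delta_j(Nq_j)^{-1/2},\qquad \|t_j\|_2\le C\delta_j,$$

and the same holds for $t_j'$. Put $r_j=(t_j+t_j')/\bar W_j\in[0,1]$. Hölder's inequality gives $\mathrm Er_j^{3/2}\le C\delta_j^{3/2}$.

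Removing these atoms changes $\psi_j$ by

$$-\nabla\psi(W_j,W_j')\cdot(t_j,t_j')+O(r_j^2).$$

This is Taylor's formula when $r_j\le1/2$, and it follows from boundedness otherwise. Note also that $-\nabla\psi\cdot(1,1)=4\psi/(x+x')$.

Adding the atom of weight $R$ at $Z_N$ causes a further change of at most

$$Cr_j^{3/2}+C\{Rq_j^{-1/a}\bar u_j(Z_N)/\bar W_j\}^\beta.$$

By Hölder's inequality with exponents $4/3$ and $4$, the last term has mean at most $C(\delta_j/q_j)^\beta q_j^{3/4}\le Cq_j^{1/2}$.

Collecting these estimates,

$$\Phi(P_N)-\Phi(P)=\frac{4R}{\varepsilon}\sum_j\frac{\delta_j^2\psi_j}{\bar W_j}+\mathcal R,$$

where

$$\mathrm E|\mathcal R|\le C\sum_j\delta_j\{\delta_j^{3/2}+\delta_j(Nq_j)^{-1/2}+q_j^{1/2}\}=o(\Theta^2).$$

The last equality uses (A.4), together with $\sum_j\delta_jq_j^{1/2}\le\Theta$, which holds because $\sum_jq_j\le1$.

Now $\psi_j/\bar W_j\ge\tilde\psi_j$, and $R/\varepsilon\to a$ in probability. By (A.5), there is a constant $c_1>0$ such that

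$$\mathbb P\{\Phi(P_N)\ge\mathrm E\Phi(P)+c_1\Theta^2\}\to1. \tag{A.6}$$

*Step 5: Estimation.* The polynomials $u_j$ and $u_j'$ are uniformly bounded on $[-1,1]$ and have degree at most $p\nu$. Their Chebyshev expansions show that their monomial coefficients have absolute sum at most $C^\nu$.

The Hermite statistics therefore give conditionally unbiased estimates of their integrals under the mixing measure, with variance at most $(C\nu)^{p\nu}/n\le n^{-3/4+o(1)}$. In either model, the largest of these estimation errors is $o_p(n^{-1/4})$. Replace negative estimates by zero, and let $\hat\Phi$ be the resulting plug-in estimate of $\Phi$.

With probability tending to one, $\min_j\bar W_j\ge\nu^{-2}$. On this event, $P(\bar u_j)\ge\nu^{-2-2/a}/W$ for every $j$. Half of this lower bound holds for $P_N(\bar u_j)$ whenever $r_j\le1/2$.

Since $\nu\le\log n$, the gradient bound on $\psi$ shows that these indices contribute $o_p(1)$ to the error of $\hat\Phi$. In the truncated model, the remaining indices contribute at most

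$$\sum_j\delta_j1\{r_j>1/2\}\le C\sum_j\delta_jr_j^{3/2}=o_p(\Theta^2).$$

By (A.5) and (A.6), the event $\{\hat\Phi>\mathrm E\Phi(P)+c_1\Theta^2/2\}$ has probability tending to 0 under $\mu_\infty$ and to 1 under $\mu_N$. Hence $\|\mu_N-\mu_\infty\|_1\to2$. ∎
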